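# Universal Codebooks for Gaussian VAEs with Convex Losses: The Optimal Size up to Polynomial Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Quant (GQ) turns a Gaussian VAE into a tokenizer by replacing each posterior with one of $K$ fixed random codewords. It matches $\log K$ to the bits-back rate $R$, a rule whose supporting theory is one-dimensional. We ask how large one $m$-dimensional codebook must be if the conversion is to increase **no convex loss**, for **any posterior** with KL divergence at most $R$. For all $m\ge1$ and $R>0$, the answer is
$$\log K=R+m\log\Big(1+\sqrt{1-e^{-2R/m}}\Big)\pm O\big(\log(m+R+1)\big).$$
The main term is Wyner's common information of a Gaussian channel of rate $R$. The lower bound holds for every codebook, already for isotropic Gaussian posteriors that meet GQ's divergence constraint. It is a worst-case bound: the posterior and the loss may depend on the codebook. The upper bound is attained by a Gaussian codebook of reduced variance with randomized rounding. The same proofs determine the smallest weak $\varepsilon$-net for the Gaussian measure, for every $\varepsilon<1/2$, up to factors polynomial in $m$ and $\log(1/\varepsilon)$. For fixed $\varepsilon<1/2$, its size is $\exp(\Phi^{-1}(1-\varepsilon)\sqrt m\pm O(\log m))$.

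## 1. Introduction

Discrete tokenizers are harder to train than continuous autoencoders. Gaussian Quant (Xu et al., 2025) therefore trains a Gaussian VAE whose tokens all have KL divergence close to a target $R$. It then freezes the decoder and rounds each posterior to one of about $e^R$ Gaussian codewords. The codebook knows nothing about the decoder or the data, so the method relies on one codebook being good for many models at once.

Xu et al. analyze scalar codebooks. For a single posterior $\mathcal N(\mu,\sigma^2)$, they bound the probability that a random codebook has no word within $\sigma$ of $\mu$, in terms of $\log K-R$. Their best models, however, use codebook dimension up to $m=16$. Their converse also concerns only the random codebook, so it leaves room for a better one.

In this paper, we determine how far a decoder-independent guarantee can go. Some restriction on the loss is necessary, because a loss could be large exactly at the codewords. We consider losses that are convex in each token, which includes every affine decoder with a convex distortion. We call a codebook **lossless** if rounding to it need not increase any such loss.

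The optimal bitrate of a lossless codebook turns out to be
$$F=R+m\log(1+r)=\frac m2\log\frac{1+r}{1-r},\qquad r=\sqrt{1-e^{-2R/m}}.\tag{1}$$
For $m=1$, the excess $F-R$ is less than one bit. For 16-bit tokens of dimension 16, it is 14.4 bits. When $R\ll m$, we have $F\approx\sqrt{2mR}$, which exceeds $R$ by an unbounded factor.

The contributions are the following:

- (Section 3.2) For $R\ge1/m$, a codebook drawn from $\mathcal N(0,rI)$ with bitrate $F+O(\log(m+R+1))$ is, with high probability, lossless for all posteriors of rate at most $R$, Gaussian or not.
- (Section 3.3) No codebook with bitrate below $F-\log(8\sqrt m)$ has this property. At $\log K=R$, with $R/m$ fixed and $m\to\infty$, the worst-case loss is at least 6 dB even for linear decoders with squared $\ell_\infty$ distortion.
- (Section 3.4) The two bounds determine, up to polynomial factors, how many points are needed to pierce all convex sets of Gaussian measure at least $\varepsilon$, for $\varepsilon<1/2$.

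## 2. Preliminaries

Logarithms are natural unless marked otherwise. We write $\gamma_v=\mathcal N(0,vI_m)$ and $\gamma=\gamma_1$, and $\Phi$ is the standard normal distribution function. Given $m$ and $R>0$, we define $r$ and $F$ by Eq. 1, and set
$$s=1-r^2=e^{-2R/m},\qquad \varepsilon_R=\Phi(-\sqrt{2R}),\qquad M=m+R+1.$$
The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

### 2.1 Gaussian Quant and the Divergence Constraint

A VAE encodes an image $x$ as independent tokens $Z_i\sim q_i$ in $\mathbb R^m$, for $i=1,\dots,N$. With decoder $g$ and distortion $\Delta\ge0$, its loss is $\mathbb E\,\Delta(x,g(Z_{1:N}))$. The **rate** of a posterior $q$ is $D_{KL}(q\|\gamma)$. The target divergence constraint (TDC) of Xu et al. asks every rate to lie within $\alpha$ of $R$. GQ uses one codebook $c_{1:K}$, drawn from $\gamma$, for all tokens.

### 2.2 Lossless Codebooks and Weak Nets

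A codebook is **lossless for $q$** if
$$\min_j f(c_j)\le \mathbb E_q f\quad\text{for every convex } f:\mathbb R^m\to\mathbb R.\tag{2}$$
It is **$R$-lossless** if it is lossless for every probability measure $q$ of rate at most $R$. Such a $q$ has finite second moments, so $\mathbb E_qf\in(-\infty,\infty]$ is well defined.

A codebook is a **weak $\varepsilon$-net** if it meets every convex set $A$ with $\gamma(A)\ge\varepsilon$.

## 3. The Bitrate of Lossless Conversion

All results are stated here and proved in Appendix A.

### 3.1 Converting a VAE with a Lossless Codebook

If Eq. 2 fails, then some convex loss increases under every encoder, even one that knows the loss. If it holds, then one encoder works for all convex losses, and errors do not accumulate across tokens.

**Proposition 3.1.** *Suppose that $c_{1:K}$ is lossless for posteriors $q_1,\dots,q_N$ of finite rate. There are distributions $\nu_i$ on the codewords, each depending only on $q_i$ and the codebook, such that independent draws $\hat Z_i\sim\nu_i$ satisfy*
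$$\mathbb E\,\Delta(x,g(\hat Z_{1:N}))\le \mathbb E\,\Delta(x,g(Z_{1:N}))$$
*whenever $\Delta(x,g(\cdot))\ge0$ is convex in each token separately.*

### 3.2 A Gaussian Codebook Attains the Bitrate $F$

The first theorem has the same doubly exponential form as Theorem 3.1 of Xu et al. Here a single event covers all posteriors and all convex losses.

**Theorem 3.2.** *Let $R\ge1/m$, $v\in[r,1]$ and $t\ge0$, and draw $c_{1:K}$ independently from $\gamma_v$. When*
$$\log K\ge R+m\log(1+v)+16\log M+C+t,$$
*the codebook is a weak $\varepsilon_R$-net with probability at least $1-\exp(-e^t)$. Moreover, for every $R>0$, every weak $\varepsilon_R$-net is $R$-lossless.*

The choice $v=1$ is the codebook of GQ. Up to the logarithmic term, it is lossless with one extra bit per latent dimension. The choice $v=r$ gives the bitrate $F$.

Convex sets have infinite VC dimension for $m\ge2$, so the usual sampling bounds do not apply to them. Instead, we inscribe in each convex set a polytope with a large $\gamma_v$-measure *per vertex*. The polytope is found by counting midpoints of pairs in the set. A rearrangement inequality on the sphere then reduces this count to the case of a cap.

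### 3.3 No Codebook Does Better

The converse needs only the simplest posteriors that TDC allows.

**Theorem 3.3.** *Let $R>0$, $0<\alpha\le1/2$ and $t>0$, and let $c_{1:K}$ be any codebook. When*
$$\log K\le F-\log(4\sqrt m/\alpha)-t,$$
*there are a posterior $q=\mathcal N(\mu,sI)$ with rate in $[R-\alpha,R]$ and a convex loss $f>0$ such that*
$$\min_j f(c_j)\ge1,\qquad \mathbb E_qf\le\exp\big(-\tfrac16\min\{t,\,t^2/m\}\big).$$

Thus the guideline $\log K=R$ allows a convex loss to grow by a factor $e^{\Omega(m)}$ when $R/m$ is fixed. The loss in this theorem grows exponentially. A constant gap remains for a loss of quadratic growth.

**Proposition 3.4.** *Fix $R/m>0$ and $0<a<4$, and let $m\to\infty$. Take any codebooks with $\log K\le R+o(m)$. Let $\mu$ be uniform on the sphere of radius $r\sqrt m$, so that $q=\mathcal N(\mu,sI)$ has rate exactly $R$. With probability tending to one, there is a matrix $W$, depending on $\mu$ and the codebook, such that*
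$$\min_j\|W\mu-Wc_j\|_\infty^2\ge1,\qquad \mathbb E_q\|W\mu-WZ\|_\infty^2\le1/a .$$

Here the decoder is $g(z)=Wz$ and the image is $x=W\mu$. A factor of 4 is 6.02 dB.

### 3.4 The Optimal Size and Gaussian Weak Nets

Let $K_{\rm cvx}(m,R)$ be the smallest size of an $R$-lossless codebook. Let $K_{\rm net}(m,\varepsilon)$ be the smallest size of a weak $\varepsilon$-net.

**Corollary 3.5.** *For all $m\ge1$ and $R>0$,*
$$\frac{e^F}{8\sqrt m}\le K_{\rm cvx}(m,R)\le K_{\rm net}(m,\varepsilon_R)\le CM^{16}e^F .$$
*Consequently, for every $\varepsilon\in(0,1/2)$ and $\tau=\Phi^{-1}(1-\varepsilon)$,*
$$\log K_{\rm net}(m,\varepsilon)=m\operatorname{arcosh}\big(e^{\tau^2/(2m)}\big)\pm O\big(\log(m+\tau+1)\big).$$

For fixed $\varepsilon$ and large $m$, the right side is $\tau\sqrt m\pm O(\log m)$. For $\varepsilon=e^{-\rho m}$ with $\rho>0$ fixed, it is $(1+o(1))\,m\operatorname{arcosh}(e^\rho)$.

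## 4. Numerical Values

Table 1 evaluates the bounds at the three main configurations of Xu et al. Each uses $R=16$ bits, $K=2^{16}$ and $\alpha=0.5$ bits. The entries come from the formulas above, and no model was trained.

*Table 1. Bitrates in bits per token.*

| Dimension $m$ | Variance $r$ | Bits-back rate | $F$ | Theorem 3.3 rules out lossless codebooks up to |
|---|---|---|---|---|
| 4 | 0.998 | 16 | 20.0 | 15.4 |
| 8 | 0.968 | 16 | 23.8 | 18.7 |
| 16 | 0.866 | 16 | 30.4 | 24.8 |

For $m=8$ and $m=16$, no codebook of the size used by GQ is lossless for all posteriors that satisfy TDC. The polynomial factor in Theorem 3.2 is too large to give useful upper bounds at these dimensions.

## 5. Related Works

**Channel Simulation.** Reverse channel coding transmits a posterior sample at a cost close to its KL divergence, using shared randomness (Li & El Gamal, 2018; Havasi et al., 2018). Without shared randomness, the asymptotic cost of simulating a memoryless channel is Wyner's common information (Wyner, 1975; Cuff, 2013). For a Gaussian pair with correlation $r$, this equals $F/m$ (Xu, Liu & Chen, 2016).

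This explains the value of $F$ heuristically. In Wyner's scheme the receiver adds centered noise to a codeword, and omitting that noise can only reduce a convex loss. Those results are approximate, and they average over the input of one channel. Theorem 3.2 gives an exact inequality for every posterior in the KL ball. Theorem 3.3 shows that the same bitrate is needed although no sample has to be produced.

**Universal Codebooks.** Martinian et al. (2008) study distortion measures known only to the encoder. The closest recent result is by Harbuzova et al. (2026). For the average error on a Gaussian source, they show that one rescaled Gaussian codebook serves all *quadratic* losses within 0.11 bit per dimension of water-filling. We treat all convex losses and every individual posterior, and our benchmark is the VAE itself. Domination of discrete laws in convex order is also studied in vector balancing (Ercan, 2026).

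**Weak Nets.** Most work on weak nets and empty convex sets fixes the dimension (Alon et al., 1992; Peres & Yang, 2026). For volume, the standard reduction to ellipsoids loses a factor $m^m$ (see Har-Peled & Jones, 2020). In high dimension, Matoušek (2002) showed that some measures need $e^{\Omega(\sqrt m)}$ points for $\varepsilon=1/50$. We know of no earlier matching bounds for the Gaussian measure.

**Techniques.** Averaging over centers of symmetry goes back to Stein (1956). Macbeath regions are a standard way to bound halfspace depth (Bárány & Larman, 1988). Naszódi (2019) builds inscribed polytopes from the $\varepsilon$-net theorem. Lemma A.2(a) is an inequality of the type proved by Wallace (1959). Our converse cuts off each codeword by a halfspace, in the spirit of Matoušek's bound, and uses balls on a diameter, as in Elekes (1986).

## 6. Conclusion & Discussion

A fixed codebook that preserves every convex loss, for every posterior of rate at most $R$, has optimal bitrate $F$ up to a logarithmic term. A rescaled Gaussian codebook attains this bitrate, so codebook design can save at most a polynomial factor in size.

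There are three limitations. First, the converse chooses the loss after the codebook, so it does not contradict the good average performance that Xu et al. measure on trained decoders. Second, the rounding rule of Proposition 3.1 is not GQ's nearest-neighbour rule, and we give no efficient algorithm for it. Third, deep decoders generally give non-convex losses. If $f+\frac\lambda2\|\cdot\|^2$ is convex, applying the guarantee to $f+\frac\lambda2\|\cdot-\mathbb E_qZ\|^2$ bounds the increase for one token by $\frac\lambda2\operatorname{tr}\operatorname{Cov}(q)$.

## A. Proof of Main Results

Besides textbook facts, we use four published theorems.

**(T1) Ehrhard (1983).** For nonempty convex $A,B\subset\mathbb R^m$ and $\lambda\in[0,1]$,
$$\Phi^{-1}\big(\gamma(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(B)).$$

**(T2) Baernstein & Taylor (1976).** Let $k$ be bounded and nondecreasing on $[-1,1]$. Among subsets $E_1,E_2$ of a unit sphere with given measures, the integral $\iint_{E_1\times E_2}k(\langle\theta,\theta'\rangle)$ is maximized by concentric caps.

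**(T3) Haussler & Welzl (1987); Blumer et al. (1989).** Fix a probability measure, a suitably measurable class of sets of VC dimension at most $V\ge1$, and $p,\beta\in(0,1]$. With probability at least $1-\beta$, a sample of at least $Cp^{-1}(V\log(2/p)+\log(1/\beta))$ independent points meets every member of measure at least $p$. Our classes are semialgebraic, so the measurability condition holds.

**(T4) Kupavskii (2020).** Polytopes in $\mathbb R^m$ with at most $n\ge3$ vertices have VC dimension $O(m^2n\log n)$.

### A.1 Proof of Proposition 3.1

Fix $q=q_i$. The vectors $(f(c_j)-\mathbb E_qf)_{j\le K}$, for convex $q$-integrable $f$, form a convex cone in $\mathbb R^K$. By Eq. 2, this cone misses the open positive orthant. Separating the two sets gives a nonzero vector $\nu\ge0$ whose inner product with every element of the cone is at most zero. After normalization, $\mathbb E_\nu f\le\mathbb E_qf$ for every convex $f$.

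Now replace $Z_i$ by $\hat Z_i$ one token at a time, conditioning on the other tokens. By Tonelli's theorem, no replacement increases the expected loss. ∎

### A.2 Proof of Theorem 3.2

The first lemma is the last assertion of the theorem.

**Lemma A.1.** *For $R>0$, every weak $\varepsilon_R$-net is $R$-lossless.*

*Proof.* Let $q$ have rate at most $R$, and let $f$ be convex with $\mathbb E_qf<\infty$. For $\zeta>0$, put $h=f+\zeta\|\cdot\|^2$. This function is strictly convex and coercive, so its law under $\gamma$ has no atoms. By (T1), the function
$$\psi(y)=\Phi^{-1}\big(\gamma\{h\le y\}\big)$$
is finite and concave on $(\min h,\infty)$. The variable $T=\psi(h(Z))$ is standard normal when $Z\sim\gamma$.

The Donsker–Varadhan inequality states that $\mathbb E_q\varphi\le R+\log\mathbb E_\gamma e^\varphi$. Taking $\varphi=|T|$ shows that $T$ is $q$-integrable. Taking $\varphi=-\sqrt{2R}\,T$ gives $\mathbb E_qT\ge-\sqrt{2R}$. By Jensen's inequality, $\psi(\mathbb E_qh)\ge-\sqrt{2R}$.

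The convex set $\{h\le\mathbb E_qh\}$ therefore has Gaussian measure at least $\varepsilon_R$, and it contains a codeword. Hence $\min_jf(c_j)\le\mathbb E_qf+\zeta\,\mathbb E_q\|Z\|^2$. Let $\zeta\to0$. ∎

For the next two lemmas, $\theta$ is uniform on $S^{m+1}\subset\mathbb R^{m+2}$. Integrals over this sphere use the normalized measure, which we write as $|E|$. Let $\kappa(h)=\Pr\{\theta_1\ge h\}$.

**Lemma A.2.**

*(a) $\kappa(r)\le\varepsilon_R$.*

*(b) $\kappa(h+\eta)\le(1-\eta)\kappa(h)$ for $h\ge0$ and $0\le\eta\le1$.*

*(c) For independent uniform $\omega,\omega'\in S^m$ and $b\in[0,1]$,*
$$\Pr\{\langle\omega,\omega'\rangle\le-b\}\ge\frac{(1-b^2)^{m/2}}{\sqrt{2\pi(m+1)}}.$$

*Proof.* The density of $\theta_1$ is proportional to $(1-h^2)^{(m-1)/2}$.

(a) Put $T=\operatorname{sign}(\theta_1)\sqrt{-m\log(1-\theta_1^2)}$. By a change of variables, its density at $y$ is proportional to
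$$e^{-y^2/2}\sqrt{\frac{y^2/m}{e^{y^2/m}-1}}.$$
The second factor decreases in $|y|$. So $|T|$ is stochastically smaller than the absolute value of a standard normal. Finally, $T$ is symmetric, and $\theta_1\ge r$ is equivalent to $T\ge\sqrt{2R}$.

(b) The claim is trivial if $h+\eta\ge1$. The ratio $\kappa(h)/(1-h)$ is the average of a nonincreasing density over $[h,1]$, so it is nonincreasing on $[0,1)$. Also $(1-h-\eta)/(1-h)\le1-\eta$.

(c) Let $V_m$ be the volume of the unit ball in $\mathbb R^m$. The cap in question projects onto a ball of volume $V_m(1-b^2)^{m/2}$, and $S^m$ has area $(m+1)V_{m+1}$. Log-convexity of the Gamma function gives $V_m/V_{m+1}\ge\sqrt{(m+1)/(2\pi)}$. ∎

**Lemma A.3.** *Let $v,\eta\in(0,1]$ and $\lambda\ge0$. If $E\subset S^{m+1}$ has positive measure and $|E|\ge\kappa(v+\eta)$, then*
$$\iint_{E\times E}e^{-\lambda\|\theta+\theta'\|^2/4}\ \ge\ \frac{\eta^2|E|^2}{4\sqrt{2\pi(m+1)}}\Big(\frac{2\sqrt v}{1+v}\Big)^me^{-\lambda(v+2\eta)}.$$

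*Proof.* Put $k(y)=e^{-\lambda(1-y)/2}$. The left side is the integral of $k(\langle\theta,\theta'\rangle)$ over $E\times(-E)$. The integral over $E\times S^{m+1}$ depends only on $|E|$. By (T2), the integral over $E\times(-E)^c$ is largest when $E$ is a cap, because $(-E)^c$ is then a concentric cap. We may therefore assume that $E=\{\theta_1\ge h\}$, where $h\le v+\eta$.

Let $h_+=\max\{h,0\}$. The band $\{h_+\le\theta_1\le h_++\eta\}$ lies in $E$. By Lemma A.2(b), its measure is at least $\eta\kappa(h_+)\ge\eta|E|/2$. On this band, $0\le\theta_1\le\bar h$, where $\bar h=\min\{1,v+2\eta\}$.

Write $\theta=(\theta_1,\sqrt{1-\theta_1^2}\,\omega)$, and similarly for $\theta'$. Put $b=(1-v)/(1+v)$. Suppose that both points lie in the band and that $\langle\omega,\omega'\rangle\le-b$. Then $\langle\theta,\theta'\rangle\le\bar h^2-b(1-\bar h^2)$, so
$$\frac{\|\theta+\theta'\|^2}4\le\frac{v+\bar h^2}{1+v}=v+\frac{(\bar h-v)(\bar h+v)}{1+v}\le v+2\eta .$$
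The directions $\omega,\omega'$ are uniform and independent of the first coordinates. Apply Lemma A.2(c), noting that $\sqrt{1-b^2}=2\sqrt v/(1+v)$. ∎

For a bounded set $S$ of positive volume, define
$$\delta_S(y)=\frac{\operatorname{vol}(S\cap(2y-S))}{\operatorname{vol}(S)}\in[0,1].$$
This is the fraction of $S$ whose reflection through $y$ also lies in $S$.

**Lemma A.4.** *Let $R\ge1/m$ and $v\in[r,1]$. Every convex set $A$ with $\gamma(A)\ge\varepsilon_R$ contains a bounded set $S$ of positive volume with*
$$\int\delta_S\,d\gamma_v\ \ge\ D:=\frac{e^{-R}(1+v)^{-m}}{C_0M^9},$$
*where $C_0\ge1$ is an absolute constant.*

*Proof.* **Step 1: lifting to a sphere.** A standard Gaussian vector in $\mathbb R^{m+2}$ can be written as $\sqrt{2\rho}\,\theta$. Here $\rho$ is independent of $\theta$ and has density
$$p(\rho)=\rho^{m/2}e^{-\rho}/\Gamma(m/2+1).$$
The vector $\bar\theta$ of the first $m$ coordinates of $\theta$ is uniform in the unit ball of $\mathbb R^m$.

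Let $B_\rho\subset\mathbb R^m$ be the centered ball of radius $\sqrt{2\rho}$, and let $E_\rho=\{\theta:\sqrt{2\rho}\,\bar\theta\in A\}$. Then
$$\operatorname{vol}(A\cap B_\rho)=|E_\rho|\operatorname{vol}(B_\rho),\qquad \operatorname{vol}(B_\rho)=(2\pi)^{m/2}e^\rho p(\rho),\tag{3}$$
and $\int p(\rho)|E_\rho|\,d\rho=\gamma(A)\ge\varepsilon_R$.

**Step 2: choosing a radius.** Put $L=10M$ and $\eta=v/(2L)$. Since $R\ge1/m$, we have $v\ge r\ge1/(2m)$, and so $\eta\ge1/(40M^2)$. The Mills ratio bound gives
$$\varepsilon_R\ge \frac{e^{-R}}{\sqrt{2\pi}\,(1+\sqrt{2R})}\ge\frac{e^{-R}}{3M}.$$
By Markov's inequality for $e^{\rho/2}$, and because $M\ge2$,
$$\Pr\{\rho>L\}\le2^{m/2+1}e^{-5M}\le e^{-R-4M}\le\frac{e^{-R}}{240M^3}\le\frac{\eta\varepsilon_R}2 .$$
It follows that some $\rho\in(0,L]$ satisfies both
$$|E_\rho|\ge(1-\eta)\varepsilon_R\qquad\text{and}\qquad p(\rho)|E_\rho|\ge\frac{\eta\varepsilon_R}{2L}.\tag{4}$$
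Indeed, otherwise $p(\rho)|E_\rho|<(1-\eta)\varepsilon_Rp(\rho)+\eta\varepsilon_R/(2L)$ throughout $(0,L]$. Integrating and adding the tail would give $\gamma(A)<\varepsilon_R$.

**Step 3: counting midpoints.** Fix this $\rho$, and put $S=A\cap B_\rho$. Substituting $z'=2y-z$ gives
$$\int\delta_S\,d\gamma_v=\frac{2^{-m}(2\pi v)^{-m/2}}{\operatorname{vol}(S)}\iint_{S\times S}e^{-\|z+z'\|^2/(8v)}\,dz\,dz'.$$
Since $\|\bar\theta+\bar\theta'\|\le\|\theta+\theta'\|$, the double integral is at least
$$\operatorname{vol}(B_\rho)^2\iint_{E_\rho\times E_\rho}e^{-(\rho/v)\|\theta+\theta'\|^2/4}.$$
By Eq. 4 and Lemma A.2(a,b), we have $|E_\rho|\ge(1-\eta)\kappa(v)\ge\kappa(v+\eta)$. So Lemma A.3 applies with $\lambda=\rho/v$, and $\lambda(v+2\eta)\le\rho+1$. Using Eq. 3 and then Eq. 4,
$$\int\delta_S\,d\gamma_v\ \ge\ \frac{\eta^2\,p(\rho)|E_\rho|}{4e\sqrt{2\pi(m+1)}}\,(1+v)^{-m}\ \ge\ \frac{\eta^3\varepsilon_R}{8eL\sqrt{2\pi(m+1)}}\,(1+v)^{-m}.$$
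The lower bounds on $\eta$ and $\varepsilon_R$ finish the proof. ∎

**Lemma A.5.** *In the setting of Lemma A.4, let $\ell=\lceil\log_2(2/D)\rceil$. For some $i\in\{1,\dots,\ell\}$, the set $A$ contains a polytope $P$ with at most $n_i=\lceil Cm\ell2^i\rceil$ vertices and*
$$\gamma_v(P)\ge p_i:=2^iD/(4\ell).$$

*Proof.* Let $Q_i=\{\delta_S>2^{-i}\}$. Pointwise,
$$\delta_S\le D/2+\sum_{i=1}^\ell2^{1-i}\mathbf 1_{Q_i}.$$
By Lemma A.4, some $i$ has $\gamma_v(Q_i)\ge p_i$.

Apply (T3) to the uniform measure on $S$ and to closed halfspaces, which have VC dimension $m+1$. This gives at most $n_i$ points of $S$ that meet every closed halfspace containing at least a $2^{-i-1}$ fraction of $S$. Their convex hull $P$ lies in $A$.

Let $y\in Q_i$. The set $S\cap(2y-S)$ is symmetric about $y$. So every closed halfspace containing $y$ contains at least a $2^{-i-1}$ fraction of $S$, and hence meets $P$. Thus $y$ cannot be strictly separated from $P$, which shows that $Q_i\subset P$. ∎

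*Proof of Theorem 3.2.* For each $i\le\ell$ with $p_i\le1$, consider the polytopes with at most $n_i$ vertices and $\gamma_v$-measure at least $p_i$. These classes do not depend on $A$. By Lemma A.5, a codebook that meets all their members is a weak $\varepsilon_R$-net.

We have $\ell=O(M)$, so $n_i=O(M^22^i)$. Both $\log n_i$ and $\log(2/p_i)$ are $O(M)$. By (T4), the $i$-th class has VC dimension $O(M^52^i)$. Apply (T3) with $\beta=\exp(-e^t)/\ell$. The required sample size is at most
$$O\Big(\frac M{2^iD}\Big)\big(M^62^i+e^t+\log\ell\big)=O\big(M^7e^t/D\big)=O\big(M^{16}e^{R+t}(1+v)^m\big).$$
A union bound over $i$ completes the proof. ∎

### A.3 Proof of Theorem 3.3

**Step 1: a random posterior.** Let $u,\xi\sim\gamma$ be independent, and put $Z=ru+\sqrt s\,\xi$. Given $u$, the law of $Z$ is $q_u=\mathcal N(ru,sI)$. Its rate is
$$R+\tfrac12r^2(\|u\|^2-m).$$
This lies in $[R-\alpha,R]$ on the event $\Omega=\{m-2\alpha\le\|u\|^2\le m\}$.

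The $\chi^2_m$ density is nonincreasing on this interval. By Stirling's formula, its value at $m$ is at least $e^{-1/6}/(2\sqrt{\pi m})$. Hence $\Pr(\Omega)\ge\alpha e^{-1/6}/\sqrt{\pi m}$, and
$$\alpha+\log\frac1{\Pr(\Omega)}\le\log\frac{4\sqrt m}\alpha.\tag{5}$$
Write $\mathbb E_\Omega$ for expectation conditional on $\Omega$.

**Step 2: the loss.** Define
$$h_u(z)=\frac1{1-r}\max_j\langle c_j-u,\,z-c_j\rangle .$$
This function is convex in $z$, and $h_u(c_j)\ge0$ for every $j$. Put $Y=(Z+u)/2$. The identity
$$\langle c-u,Z-c\rangle=\tfrac14\|Z-u\|^2-\|Y-c\|^2$$
gives $h_u(Z)\le J+\log G$, where
$$J=\frac{\|Z-u\|^2}{4(1-r)}-\frac{\|Y\|^2}{1+r},\qquad G=\sum_j\exp\Big(\frac{\|Y\|^2}{1+r}-\frac{\|Y-c_j\|^2}{1-r}\Big).$$

**Step 3: bounding $G$ and $J$.** Without conditioning, $Y\sim\mathcal N(0,\frac{1+r}2I)$. Each summand of $G$ therefore has mean $\big(\frac{1-r}{1+r}\big)^{m/2}=e^{-F}$, wherever $c_j$ lies. By Eq. 5 and the hypothesis on $K$,
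$$\mathbb E_\Omega G\le Ke^{-F}/\Pr(\Omega)\le e^{-t-\alpha}.\tag{6}$$

Expanding $Z$ gives $J=\frac r2(\|\xi\|^2-\|u\|^2)-\sqrt s\,\langle u,\xi\rangle$. On $\Omega$, for $0\le\lambda\le1/2$,
$$\log\mathbb E[e^{\lambda J}\mid u]=-\frac{\lambda r\|u\|^2}2-\frac m2\log(1-\lambda r)+\frac{\lambda^2s\|u\|^2}{2(1-\lambda r)}\le\lambda\alpha+m\lambda^2.\tag{7}$$
Here we used $r^2+s=1$ and $-\log(1-y)\le y+y^2$ for $0\le y\le1/2$.

**Step 4: conclusion.** Let $\beta=\frac13\min\{1,t/m\}$ and $\lambda=\beta/(1-\beta)\le1/2$. By Hölder's inequality and Eqs. 6 and 7,
$$\mathbb E_\Omega e^{\beta h_u(Z)}\le(\mathbb E_\Omega G)^\beta(\mathbb E_\Omega e^{\lambda J})^{1-\beta}\le\exp\big(-\beta t+\tfrac32m\beta^2\big)\le\exp\big(-\tfrac16\min\{t,t^2/m\}\big).$$
For some $u$ satisfying $\Omega$, the expectation given $u$ is at most this average. Take $q=q_u$ and $f=e^{\beta h_u}$. This $f$ is convex, positive, and at least one at every codeword. ∎

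### A.4 Proof of Proposition 3.4

Almost surely $\mu$ is not a codeword. Let $W$ have rows $w_j=(c_j-\mu)/\|c_j-\mu\|^2$. Then $\|W(c_j-\mu)\|_\infty\ge1$ for every $j$.

Write $Z=\mu+\sqrt s\,\xi$ and $H=\|W(Z-\mu)\|_\infty$. Fix $\lambda>1/2$ with $\lambda^2<1/a$. Put $d=(Z-\mu)/(2\lambda)$ and $Y=\mu+d$. Expanding the square shows that
$$\langle w_j,Z-\mu\rangle\ge\lambda\iff\|Y-c_j\|\le\|d\|.$$

Given $\|Y\|$ and $\|d\|$, the direction of $Y$ is uniform. If $\|d\|<\|Y\|$, the event above confines this direction to a cap of angular radius $\arcsin(\|d\|/\|Y\|)$. Such a cap has measure at most $(\|d\|/\|Y\|)^{m-1}$. By the law of large numbers,
$$\frac{\|d\|^2}{\|Y\|^2}\to\frac s{s+4\lambda^2r^2}<s\quad\text{in probability}.$$
Since $K\le s^{-m/2}e^{o(m)}$, a union bound and the symmetry $\xi\mapsto-\xi$ give $\Pr\{H\ge\lambda\}\to0$.

By Markov's inequality, $\Pr\{H\ge\lambda\mid\mu\}=o(1)$ uniformly outside a set of $\mu$ of probability $o(1)$. Fix $\mu$ outside that set. As a function of $\xi$, $H$ is Lipschitz with constant $b=\sqrt s\max_j\|w_j\|$. The longest row gives $\Pr\{H\ge\lambda\mid\mu\}\ge2\Phi(-\lambda/b)$, so $b=o(1)$.

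The Gaussian Poincaré inequality now gives $\operatorname{Var}(H\mid\mu)=o(1)$. By Chebyshev's inequality, $\mathbb E[H\mid\mu]\le\lambda+o(1)$. Hence $\mathbb E[H^2\mid\mu]\le\lambda^2+o(1)\le1/a$ for large $m$. ∎

### A.5 Proof of Corollary 3.5

The first inequality is Theorem 3.3 with $\alpha=1/2$, and the second is Lemma A.1. For $R\ge1/m$, the third is Theorem 3.2 with $v=r$ and $t=0$.

For $R<1/m$, use the net for rate $1/m$, which is also a weak $\varepsilon_R$-net. At that rate $F\le1+\sqrt2$, so the net has size $O(m^{16})$.

Finally, put $R=\tau^2/2$, so that $\varepsilon_R=\varepsilon$. Eq. 1 gives $\tanh(F/m)=r$, and hence $\cosh(F/m)=e^{R/m}$. ∎
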